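\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{\LARGE A Short Proof of the Gaussian Coupling for Maxima under $(2+\iota)$-th Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of Sun's coupling inequality for the largest coordinate of a sum of independent random vectors. The two maxima are coupled through their quantiles, and the error of each Lindeberg replacement is absorbed by a deterministic shift. The argument yields a slightly stronger bound, with one coupling for all values of the parameters.
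\end{abstract}

\noindent{\bf keywords} Gaussian Approximation, Lindeberg Method, Maxima, Quantile Coupling.

\section{Introduction and Main Result}\label{sec:1}

We give a simpler proof of the main theorem of \citet{sun2019}, a counterpart under $(2+\iota)$-th moments of Theorem 4.1 in \citet{cck2014}. The original argument relies on Strassen's theorem, a smoothing lemma for Borel sets, bounds on third-order partial derivatives, and a moment interpolation lemma. We need none of these. Related bounds, with the maximum over coordinates outside the sum of moments, were obtained by the Slepian--Stein method \citep{cck2016} and by randomizing the order of Lindeberg's replacements \citep{deng2020,koike2021}. We keep the fixed order of \citet{lindeberg1922}, and use only Taylor's formula in one variable and Jensen's inequality.

Fix $0\le\iota\le1$. Suppose that $X_1,\ldots,X_n\in\RR^d$ are independent and centered, with $\EE|X_{ij}|^{2+\iota}<\infty$. Take independent centered Gaussian vectors $Y_1,\ldots,Y_n$, independent of the $X_i$, such that $Y_i$ has the covariance of $X_i$. As usual for couplings, the probability space may be enlarged by independent random variables. Put $S_n=\sum_iX_i$, $S_n^\dagger=\sum_iY_i$, $Z=\max_jS_{nj}$ and $c_\gamma=\gamma^{-1}\log d$. Define
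\[
M_q=\EE\Big(\max_j\sum_{i=1}^n|X_{ij}|^q+\max_j\sum_{i=1}^n|Y_{ij}|^q\Big),\qquad
C_i(q)=\EE\Big(\max_j|X_{ij}|^q+\max_j|Y_{ij}|^q\Big),
\]
where the value $+\infty$ is allowed, and
\begin{equation}\label{eq:L}
L_n(\gamma,\delta,\iota)=\min\Big\{\gamma^2\delta^{-1}M_3,\ \gamma^{\frac{4+2\iota}{3}}\delta^{-\frac{2+\iota}{3}}\sum_{i=1}^nC_i(2+\iota)\Big\}.
\end{equation}
We write $a\lesssim b$ if $a\le Cb$ with $C$ universal. Sun's theorem is the bound between the two ends of \eqref{eq:sun} below.

\begin{theorem}\label{thm:1}
There is a random variable $Z^\dagger$, distributed as $\max_jS^\dagger_{nj}$, such that
\begin{equation}\label{eq:main}
\EE\big(|Z-Z^\dagger|-c_\gamma-\gamma^{-1}\big)_+\lesssim\gamma^{q-1}M_q\qquad\text{for all }\gamma>0\text{ and }2\le q\le3.
\end{equation}
Consequently, if $\gamma,\delta>0$ satisfy $\gamma\delta>1$ and $\varepsilon=\gamma\delta\exp\{-(\gamma^2\delta^2-1)/2\}<1$, then
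\begin{equation}\label{eq:sun}
\PP\big(|Z-Z^\dagger|\ge c_\gamma+3\delta\big)\lesssim L_n(\gamma,\delta,\iota)\le\frac{\varepsilon+L_n(\gamma,\delta,\iota)}{1-\varepsilon}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:1}]
For a real random variable $V$, let $F_V$ be its distribution function and $Q_V(p)=\inf\{t:F_V(t)\ge p\}$ its quantile function. Given $Z$, draw $U$ uniformly from $[F_Z(Z-),F_Z(Z)]$. Then $U$ is uniform on $(0,1)$ and $Z=Q_Z(U)$ almost surely \citep[see, e.g.,][]{ruschendorf2009}. Set
\[
Z^\dagger=Q_T(U),\qquad\text{where }T=\max_jS_{nj}^\dagger.
\]
Multiplying all the vectors by $\gamma$ multiplies $Z$ and $Z^\dagger$ by $\gamma$, and $M_q$ by $\gamma^q$. It is therefore enough to prove \eqref{eq:main} for $\gamma=1$.

Let $\psi(x)=\log\sum_je^{x_j}$, so that $0\le\psi(x)-\max_jx_j\le\log d$. Let $\eta$ be independent of everything else, with a fixed density $\varphi\in C^\infty(\RR)$ supported in $[0,1]$. Put
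\[
W=\psi(S_n)+\eta,\qquad W^\dagger=\psi(S_n^\dagger)+\eta,\qquad r=\log d+1.
\]
Both $W-Z$ and $W^\dagger-T$ take values in $[0,r]$, hence so do $Q_W-Q_Z$ and $Q_{W^\dagger}-Q_T$. Thus $|Q_Z-Q_T|\le r+|Q_W-Q_{W^\dagger}|$. With $\sigma=\operatorname{sign}(F_{W^\dagger}-F_W)$ and $h(s)=\int_0^s\sigma(t)\,dt$, we obtain
\begin{equation}\label{eq:area}
\EE\big(|Z-Z^\dagger|-r\big)_+\le\int_0^1|Q_W-Q_{W^\dagger}|=\int_\RR|F_{W^\dagger}-F_W|=\EE h(W)-\EE h(W^\dagger).
\end{equation}
The two equalities are classical \citep[cf.][]{vallender1974}. The first computes the area between two graphs in two ways. The second is Fubini's theorem applied to $h(W)-h(W^\dagger)=\int\sigma(t)\{1(W^\dagger\le t)-1(W\le t)\}\,dt$.

The right side of \eqref{eq:area} equals $\EE g(\psi(S_n))-\EE g(\psi(S_n^\dagger))$, where $g(s)=\EE h(s+\eta)$. Since $g'(s)=\int\sigma(t)\varphi(t-s)\,dt$, we have $|g^{(k)}|\le\int|\varphi^{(k-1)}|\lesssim1$ for $k=1,2,3$. Lemma \ref{lemma:compare} below, applied to a constant multiple of $g$, now gives \eqref{eq:main}.

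Finally, let $\gamma\delta>1$. Then $\gamma^{-1}<\delta$, so \eqref{eq:main} and Markov's inequality yield
\[
\PP\big(|Z-Z^\dagger|\ge c_\gamma+3\delta\big)\lesssim\gamma^q(\gamma\delta)^{-1}M_q.
\]
The choice $q=3$ gives the first entry of \eqref{eq:L}. The choice $q=2+\iota$ gives the second, because $(\gamma\delta)^{-1}\le(\gamma\delta)^{-q/3}$ and $M_q\le\sum_iC_i(q)$.
\end{proof}

\section{Statement and Proof of Lemma \ref{lemma:compare}}

\begin{lemma}\label{lemma:compare}
Let $2\le q\le3$, and let $g\in C^3(\RR)$ satisfy $|g'|,|g''|,|g'''|\le1$. Then $f=g\circ\psi$ obeys
\[
\big|\EE f(S_n)-\EE f(S_n^\dagger)\big|\lesssim M_q.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:compare}]
Suppose that $M_q<\infty$. Since $g(s)$ is the difference of $g(s)+2s$ and $2s$, we may replace the hypothesis $|g'|\le1$ by $1\le g'\le3$. Write $\bar t=t\,1(|t|\le1)$. This and all other scalar functions act on vectors coordinatewise. We shall find deterministic vectors $v_i$ such that
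\begin{equation}\label{eq:step}
\EE f(w+\bar X_i)\le\EE f(w+\bar Y_i+v_i)\qquad\text{for every }w\in\RR^d.
\end{equation}

Fix $w$, and let $\av{x}=\sum_je^{w_j}x_j/\sum_je^{w_j}$, a weighted average of the coordinates of $x$. Then
\[
f(w+\bar x)=H(u),\qquad\text{where}\quad u=\av{e^{\bar x}}-1,\quad H(u)=g\big(\psi(w)+\log(1+u)\big).
\]
The number $u$ lies in $[e^{-1}-1,e-1]$, and on this interval $|H'|,|H''|,|H'''|\lesssim1$. Checking $|t|\le1$ and $|t|>1$ separately, we have
\[
|e^{\bar t}-1|\le2|t|,\qquad|e^{\bar t}-1-t|\le|t|^{q-1},\qquad|e^{\bar t}-1-t-t^2/2|\le2|t|^q.
\]
Average these over $t=x_j$ and put $\rho=\av{|x|^q}^{1/q}$. By Jensen's inequality,
\[
|u|\le2\rho,\qquad|u-\av{x}|\le\rho^{q-1},\qquad|u-\av{x+x^2/2}|\le2\rho^q.
\]
As $|\av{x}|\le\rho$ and $|u|\le2$, it follows that $|u^2-\av{x}^2|\le3\rho^q$ and $|u|^3\le2|u|^q\lesssim\rho^q$. Taylor's formula for $H$ at $0$ therefore gives a universal constant $K$ such that, for all $x\in\RR^d$,
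\[
\Big|f(w+\bar x)-\Big\{H(0)+H'(0)\av{x+x^2/2}+\tfrac12H''(0)\av{x}^2\Big\}\Big|\le K\av{|x|^q}.
\]
The expression in braces is a polynomial of degree at most two in the untruncated vector $x$, so it has the same mean at $X_i$ as at $Y_i$. Hence
\begin{equation}\label{eq:error}
\EE f(w+\bar X_i)\le\EE f(w+\bar Y_i)+K\av{m_i},\qquad\text{where }m_i=\EE|X_i|^q+\EE|Y_i|^q\in[0,\infty)^d.
\end{equation}

We now absorb the last term by a shift. For $y\in\RR^d$ and $v\in[0,\infty)^d$, using in turn $g'\ge1$, Jensen's inequality and $|\bar y_j|\le1$, we get
\begin{equation}\label{eq:shift}
f(w+\bar y+v)-f(w+\bar y)\ge\log\frac{\av{e^{\bar y}e^{v}}}{\av{e^{\bar y}}}\ge\frac{\av{e^{\bar y}v}}{\av{e^{\bar y}}}\ge e^{-2}\av{v}.
\end{equation}
Together with \eqref{eq:error}, this proves \eqref{eq:step} for $v_i=Ke^2m_i$, which does not depend on $w$.

Apply \eqref{eq:step} for $i=1,\ldots,n$, conditionally on $w=\sum_{k<i}(\bar Y_k+v_k)+\sum_{k>i}\bar X_k$, which is independent of $(X_i,Y_i)$. Chaining the $n$ inequalities gives
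\[
\EE f\Big(\sum_i\bar X_i\Big)\le\EE f\Big(\sum_i\bar Y_i+\sum_iv_i\Big).
\]
The function $f$ is $3$-Lipschitz in the maximum norm, and $|t-\bar t|\le|t|^q$. Removing the truncation and the shift, we conclude that
\[
\EE f(S_n)-\EE f(S_n^\dagger)\le3M_q+3\max_j\sum_iv_{ij}\le3(1+Ke^2)M_q.
\]
We did not use that the $Y_i$ are Gaussian, so the same bound holds with the two sequences interchanged.
\end{proof}

\begin{remark}
The shift is needed only for the first entry of \eqref{eq:L}; for the second, one can sum \eqref{eq:error} using $\av{m_i}\le C_i(q)$. The first entry is harder because the weights in $\av{\cdot}$ change from one replacement to the next. At the corresponding point, the argument in the arXiv version of \citet{sun2019} requires a bound on $\sum_{j,k,\ell}\sup_x|\partial_{jk\ell}f(x)|$ but supplies one on $\sup_x\sum_{j,k,\ell}|\partial_{jk\ell}f(x)|$. The proof above involves no such interchange.
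\end{remark}

\begin{remark}
Several ingredients are borrowed. Lindeberg's method was combined with the smooth maximum $\psi$ by \citet{chatterjee2005}. Coordinatewise truncation, and the stability of the weights under bounded increments used in \eqref{eq:shift}, appear in \citet{cck2013}. Smoothing without the loss $\varepsilon$ is in Lemma 5.1 of \citet{cck2016}. The closest relative of \eqref{eq:step} that we know is due to \citet{he2026}, who also absorb a Taylor error into a perturbation of fixed sign, one direction at a time. Their shift is implicit and depends on the current point, and it serves the harder purpose of proving sharp rates over rectangles.
\end{remark}

\end{document}
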